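\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Null}{Null}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Clock Rigidity and Spanning Tree Packings in Time-of-Arrival Networks with Polynomial Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor network that ranges by time of arrival (TOA) must recover its clocks from the same timestamps that give its distances. We determine the graphs on which one noiseless two-way exchange per link fixes all clocks up to a common shift and scaling, when the clock of node $i$ is a polynomial of degree $m_i\ge1$. The graph must contain two spanning trees and $m_i-1$ further edges at each node $i$, all edge-disjoint. This condition is always necessary. It is sufficient for almost all positions in $\R^d$, $d\ge2$, under any fixed sending schedule that satisfies an explicit nonresonance condition. That condition permits a single broadcast per node and is automatic for affine clocks. The graph condition is also sufficient for any fixed distinct positions and almost all per-message sending times. For affine clocks it reduces to two edge-disjoint spanning trees, which shows that the bearing rigidity condition of Wen, Schoof and Chapman is not necessary. Finally, we characterize joint position-clock rigidity of directed graphs in terms of distance rigidity, for $d\ge2$ and almost all positions and per-message sending times.
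\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{adio} ranging lets a team of robots or sensors localize itself where satellite signals are unavailable. In time-of-arrival (TOA) ranging, a distance is the difference of two timestamps read from two different clocks, so the clocks must be estimated along with the geometry. A common remedy is to repeat the message exchange on each link \cite{rajan}. When each link is used only once, no link can calibrate its own two clocks, and success depends on the communication graph.

Questions of this kind belong to rigidity theory, which describes the graphs on which pairwise measurements determine a configuration up to its natural symmetries \cite{laman,asimow,aspnes}. Wen, Schoof and Chapman \cite{wen} introduced clock rigidity for affine clocks, that is, clocks with an offset and a skew. Their main theorem \cite[Thm.~26]{wen} assumes bidirectional links, one broadcast per node and distinct reception times at each node. It states that a generic clock framework is infinitesimally clock rigid exactly when its graph is generically bearing rigid in the plane with a redundant edge. Equivalently, the graph properly contains a spanning Laman subgraph.

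Two other works are close to ours. Whiteley \cite{whiteley88} studied matrices in which the row of an edge carries a vector of $\R^k$ at one end and its negative at the other. For independent generic vectors, he showed that the rank is $k(n-1)$ exactly when the graph has $k$ edge-disjoint spanning trees. The clock rigidity matrix of affine clocks can be put in this form with $k=2$, but under a fixed schedule its entries are tied together by the geometry. Cros, Amblard, Prieur and Da~Rocha \cite{conic,pseudo} characterized rigidity under one-way measurements for clocks with an offset only. Their key tool is that the distances on $s$ pairs of nodes generate a field extension of degree $2^s$ \cite[Lemma~3]{pseudo}, and they suggested applying it to the joint problem of \cite{wen}. We build on this idea by extending it from square roots to arbitrary algebraic functions of the edge lengths.

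In this paper, node $i$ has a polynomial clock model of any order $m_i\ge1$, so that frequency drift is allowed. We find the rank of the clock rigidity matrix for every graph in two settings. In the first, the clocks and the schedule are fixed, the clocks have degrees exactly $m_i$ and satisfy a nonresonance condition, and the positions are almost arbitrary in $\R^d$, $d\ge2$. In the second, the clocks and positions are fixed and the sending times of the individual messages are almost arbitrary. In both, the framework is infinitesimally clock rigid exactly when the graph contains two spanning trees and $m_i-1$ further edges at each node $i$, all edge-disjoint.

For affine clocks, the first setting covers every clock configuration and every schedule. The resulting class of graphs strictly contains that of \cite{wen}, and the ``only if'' part of \cite[Thm.~26]{wen} fails already on seven nodes.

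We then drop bidirectional communication. For $d\ge2$ and almost all positions and per-message sending times, a directed graph is infinitesimally joint rigid exactly when it contains the same packing together with an edge-disjoint distance rigid spanning graph. Directed graphs under a broadcast schedule are not covered.

Section~\ref{sec:clock} sets up clock rigidity for polynomial clocks. Section~\ref{sec:trees} proves the main result and examines its hypotheses. Section~\ref{sec:joint} treats positions and clocks together.

\emph{Notation}: The node set is $\cV=\{1,\dots,n\}$ with $n\ge2$, and $K_n$ is the complete graph on $\cV$. For an edge set $\cF$, $\cV(\cF)$ is the set of its end nodes and $c(\cF)$ is the number of components of $(\cV(\cF),\cF)$. If the rows of a matrix $R$ are indexed by edges, $R[\cF]$ consists of the rows in $\cF$. The generic rank of the distance rigidity matrix of $\cF$ in $\R^d$ is $r_d(\cF)$, and $(\cV,\cF)$ is generically distance rigid if $r_d(\cF)=r_d(K_n)$. A Laman graph has $2n-3$ edges, of which at most $2s-3$ lie within any $s\ge2$ nodes. Statement numbers of \cite{wen} refer to its arXiv version.

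\section{Clock Rigidity}\label{sec:clock}

This section extends the model of \cite{wen} to polynomial clocks and bounds the rank of the resulting matrix.

Node $i$ is at $p_i\in\R^d$ and has a model order $m_i\ge1$. Its local reading $z$ corresponds to the global time
\begin{equation}
t=g_i(z),\qquad g_i\in\R[z],\quad \deg g_i\le m_i .
\end{equation}
The clock operates on an open interval $J_i$ of readings on which $g_i'>0$. The clock configuration $\varphi=(g_1,\dots,g_n)$ has
\[
N=\sum_{i\in\cV}(m_i+1)
\]
coefficients. The affine model of \cite{wen} has $m_i=1$ and $J_i=\R$.

We normalize the propagation speed to one. A message from $i$ to $j$ has a sending timestamp $S_{ij}\in J_i$ and a receiving timestamp $T_{ij}\in J_j$, related by
\begin{equation}\label{eq:toa}
g_j(T_{ij})=t_{ij}+d_e,\qquad t_{ij}=g_i(S_{ij}),
\end{equation}
where $e=\{i,j\}$ and $d_e=\|p_i-p_j\|$. The list $S$ of all sending timestamps is the \emph{schedule}. It is a \emph{broadcast schedule} if $S_{ij}$ does not depend on $j$.

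A pair $(p,S)$ is \emph{admissible} if communicating nodes have distinct positions and \eqref{eq:toa} has a solution $T_{ij}\in J_j$ for every message. The admissible pairs form an open set, on which $d_e$ and $T_{ij}$ are real analytic. We consider only admissible pairs, and ``almost all'' refers to Lebesgue measure.

\begin{assumption}[Two-way links]\label{as:two}
One message is sent in each direction along every edge of a simple graph $\cG=(\cV,\cE)$.
\end{assumption}

For polynomials $u=(u_1,\dots,u_n)$ with $\deg u_i\le m_i$ and an edge $e=\{i,j\}$ with $i<j$, let
\begin{equation}\label{eq:fe}
f_e(u)=u_i(S_{ij})+u_i(T_{ji})-u_j(S_{ji})-u_j(T_{ij}).
\end{equation}
The equation $f_e(u)=0$ says that the clocks $u$ assign the same flight time to both messages on $e$. In particular $f_e(\varphi)=0$. The linear forms $f_e$ are the rows of the \emph{clock rigidity matrix} $R_c\in\R^{|\cE|\times N}$. For affine clocks it is twice the matrix of \cite{wen}.

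Elements of $\Null(R_c)$ are infinitesimal clock variations. A variation is \emph{trivial} if $u_i=\lambda g_i+\mu$ for all $i$, with common constants $\lambda$ and $\mu$.

\begin{defn}
The clock framework $(\cG,\varphi)$ is \textbf{infinitesimally clock rigid} at $(p,S)$ if it has only trivial variations, that is, if $\rank(R_c)=N-2$.
\end{defn}

Since \eqref{eq:fe} is linear in $u$, such a framework also determines the clocks globally, up to a common shift and scaling.

\begin{defn}
A tuple $u$ is \textbf{synchronous} on $e=\{i,j\}$ if $u_i=\lambda g_i+\mu$ and $u_j=\lambda g_j+\mu$ for some $\lambda,\mu$. The subspace of tuples that are synchronous on every edge of $\cF$ is $Z(\cF)$.
\end{defn}

The polynomials $g_i$ and $1$ are linearly independent, so $(\lambda,\mu)$ is constant on each component of $\cF$. Hence, over $\R$ or any extension field, $Z(\cF)$ has codimension
\begin{equation}
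h(\cF)=\sum_{i\in\cV(\cF)}(m_i+1)-2c(\cF).
\end{equation}
We define
\begin{equation}\label{eq:rho}
\varrho(\cG)=\min_{\cF\subseteq\cE}\bigl\{|\cE\setminus\cF|+h(\cF)\bigr\}.
\end{equation}

\begin{lem}\label{lem:upper}
For every $\cF\subseteq\cE$ we have $Z(\cF)\subseteq\Null(R_c[\cF])$. Consequently $\rank(R_c)\le\varrho(\cG)$.
\end{lem}
\begin{proof}
If $u$ is synchronous on $e$, then $f_e(u)=\lambda f_e(\varphi)=0$. Thus $\rank(R_c[\cF])\le h(\cF)$, and each remaining row adds at most one to the rank.
\end{proof}

\section{Connection to Spanning Trees}\label{sec:trees}

We first interpret $\varrho(\cG)$ in terms of spanning trees. We then show that the bound of Lemma~\ref{lem:upper} is attained.

\begin{defn}
A \textbf{clock packing} in a loopless multigraph on $\cV$ is a family of pairwise disjoint edge sets that consists of two spanning trees and, for each node $i$, a set of $m_i-1$ edges incident with $i$.
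\end{defn}

A clock packing has exactly $N-2$ edges. We use the matroid union theorem in the following form.

\begin{thm}[{\cite[Ch.~42]{schrijver}}]\label{thm:union}
Consider matroids on $\cE$ with rank functions $r^1,\dots,r^s$. The largest size of a disjoint union of independent sets, one from each matroid, is
\[
\min_{\cF\subseteq\cE}\bigl\{|\cE\setminus\cF|+r^1(\cF)+\dots+r^s(\cF)\bigr\}.
\]
Given independence tests, such a union can be found in polynomial time.
\end{thm}

\begin{lem}\label{lem:minmax}
Let $(\cV,\cE)$ be a loopless multigraph and let $r$ be the rank function of a matroid on $\cE$. Then
\[
\min_{\cF\subseteq\cE}\bigl\{|\cE\setminus\cF|+r(\cF)+h(\cF)\bigr\}
\]
is the largest size of a disjoint union of an independent set of that matroid, two forests, and at most $m_i-1$ edges at each node $i$.
\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:union} to the given matroid, two copies of the graphic matroid and, for each $i$, $m_i-1$ copies of the matroid in which $\cF$ has rank one if $i\in\cV(\cF)$ and rank zero otherwise. The ranks other than $r(\cF)$ add up to
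\[
2\bigl(|\cV(\cF)|-c(\cF)\bigr)+\sum_{i\in\cV(\cF)}(m_i-1)=h(\cF).\qedhere
\]
\end{proof}

The next lemma reduces to the tree packing theorem of Tutte and Nash-Williams \cite{tutte,nash} when all $m_i=1$.

\begin{lem}\label{lem:packing}
The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\varrho(\cG)=N-2$;
\item[(b)] $\cG$ contains a clock packing;
\item[(c)] for every partition $\cP$ of $\cV$, the number of edges between different parts is at least
\begin{equation}\label{eq:partition}
2(|\cP|-1)+\sum_{\{i\}\in\cP}(m_i-1).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Lemma~\ref{lem:minmax} with $r=0$ gives $\varrho(\cG)\le N-2$, with equality exactly when (b) holds.

If (b) holds, each tree has at least $|\cP|-1$ edges between different parts, and every edge reserved for a singleton part leaves that part. This gives (c).

If (c) holds, apply it to the partition into components of $(\cV,\cF)$. Its singleton parts are the nodes outside $\cV(\cF)$, so
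\[
|\cE\setminus\cF|\ge 2c(\cF)-2+\!\!\sum_{i\notin\cV(\cF)}\!\!(m_i+1)=N-2-h(\cF).
\]
This gives (a).
\end{proof}

For the lower bound on the rank, we treat $p$, or $S$, or both, as variables. Let $W$ be a connected component of the open set of their admissible values. The complex-valued real analytic functions on $W$ form an integral domain. Inside its fraction field, take the subfield generated by $\C$, the variables, the distances and the timestamps, and let $\Omega$ be an algebraic closure of this subfield. The variables are algebraically independent over $\C$, and by \eqref{eq:toa} the field $\Omega$ is algebraic over the field that they generate.

A nonzero analytic function on $W$ vanishes only on a null set. Applied to minors, this shows that the rank of $R_c$ over $\Omega$ equals its rank at almost all points of $W$. There are countably many components, so it suffices to compute the rank over $\Omega$. In the proofs below, null spaces are taken over $\Omega$. If the entries of a matrix lie in a subfield, then its null space has a basis with entries in that subfield.

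Call a row \emph{redundant} if it lies in the span of the other rows.

\begin{lem}\label{lem:redundant}
Let $R$ be a matrix with row set $\cE$, and let $\cF$ be the set of its redundant rows. Then
\[
\rank(R)=|\cE\setminus\cF|+\rank(R[\cF]),
\]
and $\Null(R[\cF])=\Null(R[\cF\setminus\{e\}])$ for every $e\in\cF$.
\end{lem}
\begin{proof}
Every linear dependency among the rows is supported in $\cF$, and every row of $\cF$ occurs in such a dependency.
\end{proof}

Our aim is to show that a redundant row $f_e$ forces variations to be synchronous on $e$. This requires two algebraic lemmas.

Nonconstant polynomials $P,Q$ over a field $k$ have a \emph{common outer factor} if $P=H\circ A$ and $Q=H\circ B$ for some $A,B,H\in k[z]$ with $\deg H\ge2$. A \emph{critical value} of $P$ is its value at a root of $P'$. The first lemma is a classical consequence of L\"uroth's theorem (see \cite{engstrom}); we include the proof.

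\begin{lem}\label{lem:luroth}
Let $k$ be algebraically closed of characteristic zero, and let $P,Q\in k[z]$ be nonconstant.
\begin{enumerate}
\item[(a)] If $P$ and $Q$ have a common outer factor, they have a common critical value.
\item[(b)] Suppose they have no common outer factor. If $X,Y$ lie in an extension of $k$ and $P(X)=Q(Y)=\gamma\notin k$, then $k(X)\cap k(Y)=k(\gamma)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The factor $H$ has a critical value. Since $A$ and $B$ map $k$ onto $k$, it is a critical value of both $P$ and $Q$.

(b) By L\"uroth's theorem, $k(X)\cap k(Y)=k(\xi)$ for some $\xi$. Write $\gamma=H(\xi)$ and $\xi=A(X)=B(Y)$ with rational functions $H,A,B$. Then $P=H\circ A$ and $Q=H\circ B$.

The map $A$ is surjective on the projective line and $P^{-1}(\infty)=\{\infty\}$, so $H^{-1}(\infty)$ is a single point. After a M\"obius change of $\xi$, this point is $\infty$. Then $H$, $A$ and $B$ have no pole other than $\infty$, so they are polynomials. The hypothesis gives $\deg H=1$, and hence $k(\xi)=k(\gamma)$.
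\end{proof}

The second lemma separates one edge from all the others, even when its squared length is algebraically dependent on theirs. For square roots it is due to Cros \emph{et al.} \cite[Lemma~3]{pseudo}. When $p$ is variable, we write $\K=\C(p)$ and $\ell_e=d_e^2\in\C[p]$.

\begin{lem}\label{lem:separate}
Let $d\ge2$, let $p$ be variable, and fix $e=\{i,j\}$. Let $M\subseteq\Omega$ be generated over $\K$ by finitely many elements, each algebraic over $\C(\ell_{e'})$ for some pair $e'\ne e$. If finitely many elements of $\Omega$ are algebraic and linearly independent over $\C(\ell_e)$, then they are linearly independent over $M$. In particular, $d_e\notin M$.
\end{lem}
\begin{proof}
Enlarging $M$, we may assume that it is the splitting field over $\K$ of finitely many monic separable polynomials, each with coefficients in some $\C(\ell_{e'})$, $e'\ne e$. Put $\Lambda=\C(\ell_e)$, and let $L$ be the field of elements of $M$ that are algebraic over $\Lambda$.

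\textbf{Step 1}: \emph{$L/\Lambda$ is a finite Galois extension.} Let $\Delta=p_i-p_j$, $x=\Delta_1+\sqrt{-1}\,\Delta_2$ and $y=\Delta_1-\sqrt{-1}\,\Delta_2$. Then
\[
\ell_e=xy+\Delta_3^2+\dots+\Delta_d^2 .
\]
The elements $x,y,\Delta_3,\dots,\Delta_d$ and the coordinates of the nodes other than $i$ are independent generators of $\K$, and we may replace $y$ by $\ell_e$. So $\K$ is purely transcendental over $\Lambda$.

The minimal polynomial over $\Lambda$ of an element of $L$ is therefore irreducible over $\K$. Hence it has degree at most $[M:\K]$, and it splits in $M$ and thus in $L$. In characteristic zero, an algebraic extension whose elements have bounded degree is finite. This proves the claim.

\textbf{Step 2}: \emph{$L/\Lambda$ is unramified over $\ell_e=b$ for every $b\in\C$.} The quadratic part of $\ell_e-b$ has rank $d\ge2$, so $\ell_e-b$ is not the square of a linear polynomial. It thus has an irreducible factor $\pi\in\C[p]$ of multiplicity one. Let $\nu$ be the $\pi$-adic valuation of $\K$, so that $\nu(\ell_e-b)=1$.

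The factor $\pi$ is a nonconstant polynomial in $p_i-p_j$, so it involves coordinates of both $p_i$ and $p_j$. For $e'\ne e$, a nonzero polynomial in $\ell_{e'}$ omits one of these two nodes and is not divisible by $\pi$. So $\nu$ is zero on all nonzero elements of $\C(\ell_{e'})$.

It follows that each polynomial defining $M$ has $\nu$-integral coefficients and a unit discriminant. At any extension $\nu'$ of $\nu$ to $M$, its roots are integral and have distinct residues. The inertia group of $\nu'$ preserves residues, so it fixes all these roots and is trivial. The order of this group is the ramification index \cite[Ch.~I, \S7]{serre}, so $\nu'$ takes integer values.

The restriction of $\nu'$ to $L$ is therefore a place above $b$ at which $\ell_e-b$ has order one. Since $L/\Lambda$ is Galois, all places above $b$ are unramified.

\textbf{Step 3}: \emph{Conclusion.} By Step 2, $L$ is the function field of a connected unbranched covering of the complex line. The line is simply connected, so $L=\Lambda$.

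Let $\theta$ be a primitive element of the extension of $\Lambda$ generated by the given elements. Any monic factor over $M$ of the minimal polynomial of $\theta$ has coefficients that are algebraic over $\Lambda$, and so lie in $L=\Lambda$. This polynomial thus stays irreducible over $M$. The power basis of $\Lambda(\theta)$ over $\Lambda$ is then linearly independent over $M$, which proves the lemma. The last assertion is the case of the elements $1$ and $d_e$.
\end{proof}

For a fixed schedule we need one condition on the clocks.

\begin{assumption}[Exact orders and nonresonance]\label{as:nonres}
Every node satisfies $\deg g_i=m_i$. For every edge $\{i,j\}$, the polynomials $g_i+t_{ij}$ and $g_j+t_{ji}$ have no common outer factor over $\C$.
\end{assumption}

The degree of a common outer factor divides both $m_i$ and $m_j$. So nonresonance is automatic on an edge with coprime orders, and \emph{Assumption~\ref{as:nonres} always holds in the affine model}. In general, by Lemma~\ref{lem:luroth}(a), nonresonance excludes at most $(m_i-1)(m_j-1)$ values of $t_{ij}-t_{ji}$. It therefore holds for almost all broadcast schedules.

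\begin{lem}\label{lem:edgeA}
Let $d\ge2$, fix $\varphi$ and $S$ satisfying Assumption~\ref{as:nonres}, and let $p$ be variable. For $e=\{i,j\}\in\cE$, let $M$ be generated over $\K$ by the receiving timestamps of the other edges. If $u$ has coefficients in $M$ and $f_e(u)=0$, then $u$ is synchronous on $e$.
\end{lem}
\begin{proof}
Put $X=T_{ji}$, $Y=T_{ij}$ and $\gamma=t_{ij}+t_{ji}+d_e$. By \eqref{eq:toa},
\[
g_i(X)+t_{ij}=\gamma=g_j(Y)+t_{ji}.
\]
Lemma~\ref{lem:luroth}(b) gives $\C(X)\cap\C(Y)=\C(\gamma)=\C(d_e)$. We claim that
\begin{equation}\label{eq:list}
1,\ d_e,\ X,\dots,X^{m_i-1},\ Y,\dots,Y^{m_j-1}
\end{equation}
are linearly independent over $\C(\ell_e)$.

In a linear relation among them, the sum of the terms in positive powers of $X$ lies in $\C(X)\cap\C(Y)=\C(\gamma)$. Since $1,X,\dots,X^{m_i-1}$ is a basis of $\C(X)$ over $\C(\gamma)$, the coefficients of those terms vanish. The same holds for $Y$. The two remaining coefficients vanish because $d_e\notin\C(d_e^2)$. This proves the claim.

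The receiving timestamps of any edge $e'$ are algebraic over $\C(\ell_{e'})$. So Lemma~\ref{lem:separate} applies, and \eqref{eq:list} is linearly independent over $M$.

Because the clocks have exact degrees, we can write
\begin{align*}
u_i&=\lambda_ig_i+\mu_i+\textstyle\sum_{s=1}^{m_i-1}a_sz^s,\\
u_j&=\lambda_jg_j+\mu_j+\textstyle\sum_{s=1}^{m_j-1}b_sz^s,
\end{align*}
with coefficients in $M$. The equation $f_e(u)=0$ becomes
\begin{multline*}
(\lambda_i-\lambda_j)(t_{ij}+t_{ji}+d_e)+2(\mu_i-\mu_j)\\
+\sum_s a_s(X^s+S_{ij}^s)-\sum_s b_s(Y^s+S_{ji}^s)=0 .
\end{multline*}
The coefficients of $X^s$ and $Y^s$ give $a_s=b_s=0$. The coefficient of $d_e$ gives $\lambda_i=\lambda_j$, and then $\mu_i=\mu_j$.
\end{proof}

When the sending times vary instead, Assumption~\ref{as:nonres} is not needed and the positions may be special.

\begin{lem}\label{lem:edgeB}
Fix $\varphi$ and $p$, and let $S$ be variable. For $e=\{i,j\}\in\cE$, let $k\subseteq\Omega$ be the algebraic closure of the field generated over $\C$ by the sending timestamps of the other edges. If $u$ has coefficients in $k$ and $f_e(u)=0$, then $u$ is synchronous on $e$.
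\end{lem}
\begin{proof}
The equation $f_e(u)=0$ reads
\[
u_j(T_{ij})-u_i(S_{ij})=u_i(T_{ji})-u_j(S_{ji}).
\]
The common value $\eta$ is algebraic over both $k(S_{ij})$ and $k(S_{ji})$. Since $S_{ij}$ and $S_{ji}$ are algebraically independent over $k$, we have $\eta\in k$.

Let $\Gamma_i\subseteq k^2$ be the irreducible curve parametrized by $z\mapsto(g_i(z),u_i(z))$, and define $\Gamma_j$ likewise. The points $(t_{ij},u_i(S_{ij}))$ and $(t_{ij}+d_e,u_j(T_{ij}))$ are generic points of $\Gamma_i$ and $\Gamma_j$ over $k$. They differ by $(d_e,\eta)\in k^2$, so $\Gamma_j=\Gamma_i+(d_e,\eta)$. The reverse message gives $\Gamma_i=\Gamma_j+(d_e,\eta)$.

Thus $\Gamma_i$ is invariant under translation by $2(d_e,\eta)$. It then contains infinitely many points of a line with direction $(d_e,\eta)$, so it equals that line, and $\Gamma_j=\Gamma_i$. As $d_e\ne0$, the line has an equation $y=\lambda x+\mu$. This means that $u$ is synchronous on $e$.
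\end{proof}

We can now characterize infinitesimal clock rigidity.

\begin{thm}[Main result]\label{thm:main}
Under Assumption~\ref{as:two},
\[
\rank(R_c)=\min_{\cF\subseteq\cE}\Bigl\{|\cE\setminus\cF|+\!\!\sum_{i\in\cV(\cF)}\!\!(m_i+1)-2c(\cF)\Bigr\}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge2$, for every $\varphi$ and $S$ satisfying Assumption~\ref{as:nonres}, and almost all $p$;
\item[(b)] $d\ge1$, for every $\varphi$ and $p$, and almost all $S$.
\end{enumerate}
In both cases, $(\cG,\varphi)$ is infinitesimally clock rigid if and only if $\cG$ contains a clock packing. If $\cG$ contains no clock packing, then it is not infinitesimally clock rigid for any $\varphi$, $p$ and $S$.
\end{thm}
\begin{proof}
We work over $\Omega$, with $p$ variable in case (a) and $S$ variable in case (b). Let $\cF$ be the set of redundant rows of $R_c$, and let $e\in\cF$. By Lemma~\ref{lem:redundant},
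\[
\Null(R_c[\cF])=\Null(R_c[\cF\setminus\{e\}]).
\]
The matrix on the right has entries in the field $M$ of Lemma~\ref{lem:edgeA} in case (a), and in the field $k$ of Lemma~\ref{lem:edgeB} in case (b). So this null space has a basis over that field. Each basis vector satisfies $f_e(u)=0$, and is therefore synchronous on $e$.

This holds for every $e\in\cF$, so $\Null(R_c[\cF])\subseteq Z(\cF)$. Hence
\[
\rank(R_c)\ge|\cE\setminus\cF|+h(\cF)\ge\varrho(\cG).
\]
Lemma~\ref{lem:upper} gives the reverse inequality. The remaining statements follow from Lemmas~\ref{lem:upper} and~\ref{lem:packing}.
\end{proof}

By Theorem~\ref{thm:union}, a clock packing can be found, or shown not to exist, in polynomial time. There is also a simple sufficient condition. Suppose that $\cG$ is $4$-edge-connected and each node $i$ has at least $2m_i+2$ neighbors. Summing the numbers of edges that leave the parts of a partition then gives \eqref{eq:partition}.

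\begin{cor}\label{cor:affine}
Consider the affine model under Assumption~\ref{as:two}, with $d\ge2$. For every clock configuration, every schedule and almost all positions, $(\cG,\varphi)$ is infinitesimally clock rigid if and only if $\cG$ contains two edge-disjoint spanning trees.
\end{cor}
\begin{proof}
Assumption~\ref{as:nonres} holds automatically, so Theorem~\ref{thm:main}(a) applies.
\end{proof}

The affine case of Theorem~\ref{thm:main}(b) is essentially Whiteley's theorem \cite{whiteley88}, since the sums $t_{ij}+t_{ji}+d_e$ are then independent variables. Corollary~\ref{cor:affine} shows that his condition persists under every fixed schedule.

Consider a Laman graph with one added edge. It has $2n-2$ edges, and at most $2s-2$ of them lie within any $s\ge1$ nodes. So it satisfies \eqref{eq:partition} with all $m_i=1$, and Corollary~\ref{cor:affine} covers every graph in \cite[Thm.~26]{wen}. It covers others as well.

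\begin{exmp}\label{ex:chain}
Take a chain of $q\ge2$ copies of $K_4$ in which consecutive copies share one node, so that $n=3q+1$. Each copy splits into two spanning paths, such as $1,2,3,4$ and $3,1,4,2$. The chain therefore splits into two spanning trees.

With affine clocks and any broadcast schedule, the chain is infinitesimally clock rigid for almost all positions in $\R^d$, $d\ge2$. The reception times at each node are also distinct for almost all positions, so the assumptions of \cite{wen} hold. However, a Laman subgraph uses at most five edges of each copy, and $5q<6q-1=2n-3$. So there is no spanning Laman subgraph.

The ``only if'' parts of \cite[Thm.~26 and Cor.~29]{wen} therefore fail, already for $n=7$. The step at fault is in \cite[Lemma~21]{wen}, where a prescribed edge splitting is reversed. Such a reversal need not preserve rigidity.
\end{exmp}

The next example shows that none of the restrictions in Theorem~\ref{thm:main}(a) can simply be removed.

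\begin{exmp}\label{ex:sharp}
Take a broadcast schedule, and write $S_i$, $t_i$ for $S_{ij}$, $t_{ij}$. Put $G_i=g_i+t_i$, so that $G_i(T_{ji})=G_j(T_{ij})=t_i+t_j+d_e$. The invertible substitution $w_i=u_i+u_i(S_i)$ turns $f_e(u)=0$ into
\[
w_i(T_{ji})=w_j(T_{ij}).
\]
The trivial solutions are $w_i=\lambda G_i+2\mu$. A nontrivial solution exists in each of the following situations.

\emph{Inexact orders.} If all $g_i$ are affine and all $m_i\ge2$, take $w_i=G_i^2$. This works on every graph.

\emph{Resonance.} If all nodes have the same nonlinear clock on the same interval and send simultaneously, then $T_{ij}=T_{ji}$. Take $w_i=z$. This also works on every graph.

\emph{Special positions, or $d=1$.} In the affine model, suppose that $t_i+t_j+d_e=x_i+x_j$ on every edge, for numbers $x_i$ that are not all equal. Take $w_i=x_iG_i-x_i^2$, so that $w_i(T_{ji})=x_ix_j$. This occurs for $K_4$ on a regular tetrahedron with distinct $t_i$. For $d=1$, it occurs for $K_{4,4}$ at almost all positions with one class entirely to the left of the other: use $x_i=t_i-p_i$ on the left and $x_i=t_i+p_i$ on the right. Both graphs contain two edge-disjoint spanning trees.
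\end{exmp}

By Theorem~\ref{thm:main}(b), on a graph with a clock packing all of these ambiguities disappear under almost every per-message schedule.

\section{Joint Rigidity}\label{sec:joint}

We now treat the positions as unknowns too, and drop Assumption~\ref{as:two}. Let $\cD=(\cV,\cA)$ be a directed graph without loops or repeated arcs; opposite arcs are allowed. Each arc carries one message. When we apply $r_d$, $h$ or the notion of a clock packing to arcs, we ignore directions and regard opposite arcs as parallel edges.

Let $v=(v_1,\dots,v_n)$ be a variation of the positions. For $e=\{i,j\}$, put
\[
\eta_e(v)=(p_i-p_j)^T(v_i-v_j)/d_e .
\]
Linearizing \eqref{eq:toa} at fixed timestamps gives, for the arc $(i,j)$,
\begin{equation}\label{eq:joint}
\eta_e(v)+u_i(S_{ij})-u_j(T_{ij})=0 .
\end{equation}
The left sides are the rows of the \emph{joint rigidity matrix} $R_{cd}$. For affine clocks it agrees with the matrix of \cite{wen} up to row scaling. A solution is \emph{trivial} if
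\[
v_i=\lambda p_i+\Theta p_i+v_0,\qquad u_i=\lambda g_i+\mu
\]
for all $i$, where $\Theta$ is skew-symmetric and $v_0\in\R^d$.

\begin{defn}
The framework $(\cD,p,\varphi)$ is \textbf{infinitesimally joint rigid} under the schedule $S$ if \eqref{eq:joint} has only trivial solutions.
\end{defn}

For almost all $p$, the trivial solutions form a space of dimension $dn-r_d(K_n)+2$. Infinitesimal joint rigidity is then equivalent to
\begin{equation}\label{eq:jointrank}
\rank(R_{cd})=r_d(K_n)+N-2 .
\end{equation}

The next theorem is the counterpart, for clocks with skew and drift, of the result for offsets in \cite[Thm.~1]{pseudo}.

\begin{thm}\label{thm:joint}
Let $d\ge2$. For every clock configuration $\varphi$ and almost all $(p,S)$,
\[
\rank(R_{cd})=\min_{\cF\subseteq\cA}\bigl\{|\cA\setminus\cF|+r_d(\cF)+h(\cF)\bigr\}.
\]
For almost all $(p,S)$, the framework is infinitesimally joint rigid if and only if $\cA$ contains a spanning graph that is generically distance rigid in $\R^d$, together with a clock packing disjoint from it.
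\end{thm}
\begin{proof}
We work over $\Omega$ with both $p$ and $S$ variable. Let $Z'(\cF)$ be the space of pairs $(v,u)$ such that, on every arc of $\cF$, $u$ is synchronous with some parameters $(\lambda,\mu)$ and $\eta_e(v)=\lambda d_e$.

On each component of $\cF$, replace $v_i$ by $v_i-\lambda p_i$. The conditions on $v$ then become the distance rigidity equations of $\cF$. So $Z'(\cF)$ has codimension $r_d(\cF)+h(\cF)$. By \eqref{eq:toa}, it lies in $\Null(R_{cd}[\cF])$. This shows that the rank is at most the stated minimum.

Now let $\cF$ be the set of redundant rows, and put $\mathcal N=\Null(R_{cd}[\cF])$. By Lemma~\ref{lem:redundant}, the reverse inequality follows once we show $\mathcal N\subseteq Z'(\cF)$.

For an arc $a=(i,j)$ with $e=\{i,j\}$, let $Y_a^{\pm}$ be the space of pairs $(v,u)$ for which there are $U_i,U_j\in\Omega[z]$ with
\begin{equation}\label{eq:Y}
\begin{gathered}
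u_i=U_i\circ g_i,\qquad u_j=U_j\circ g_j,\\
U_j(z\pm d_e)-U_i(z)=\pm\eta_e(v).
\end{gathered}
\end{equation}
The polynomials $U_i,U_j$ are determined by $u$. Setting $z=t_{ij}$ shows that every element of $Y_a^+$ satisfies \eqref{eq:joint}. A shift of $z$ shows that $Y_{(j,i)}^+=Y_{(i,j)}^-$.

\textbf{Step 1}: \emph{$\mathcal N\subseteq Y_a^+$ for every $a\in\cF$.} Let $k\subseteq\Omega$ be the algebraic closure of the field generated over $\K$ by the sending timestamps of the other arcs. It contains $d_e$ and the entries of all other rows, but not $S_{ij}$. By Lemma~\ref{lem:redundant}, $\mathcal N$ has a basis over $k$. Let $(v,u)$ be a vector of this basis.

The critical values of $g_j$ lie in $\C$, and those of $g_i+d_e$ lie in $\C+d_e$. These sets are disjoint because $d_e\notin\C$. Since $g_i(S_{ij})+d_e=g_j(T_{ij})$, Lemma~\ref{lem:luroth} gives
\[
k(S_{ij})\cap k(T_{ij})=k(t_{ij}).
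\]
By \eqref{eq:joint}, both $u_i(S_{ij})$ and $u_j(T_{ij})$ lie in this intersection. So $u_i=U_i\circ g_i$ and $u_j=U_j\circ g_j$ for rational functions $U_i,U_j$ over $k$. These have no finite poles, since $g_i$ and $g_j$ map $k$ onto $k$. Thus they are polynomials.

Equation \eqref{eq:joint} now reads $U_j(t_{ij}+d_e)-U_i(t_{ij})=\eta_e(v)$. As $t_{ij}$ is transcendental over $k$, this is a polynomial identity. Hence $(v,u)\in Y_a^+$.

\textbf{Step 2}: \emph{$\mathcal N\subseteq Y_a^-$ for every $a\in\cF$.} If the opposite arc is in $\cF$, this is Step 1 for that arc. Suppose it is not. Step 1 and Lemma~\ref{lem:redundant} give
\[
\mathcal N\subseteq\bigcap_{b\in\cF\setminus\{a\}}Y_b^+\subseteq\Null(R_{cd}[\cF\setminus\{a\}])=\mathcal N,
\]
so equality holds throughout.

Let $M$ be generated over $\K$ by the distances of the communicating pairs other than $e$. By Lemma~\ref{lem:separate}, $d_e\notin M$. So some automorphism of $M(d_e)$ fixes $M$ and sends $d_e$ to $-d_e$. Extend it by fixing the variables $S$, and then extend it to an automorphism $\tau$ of $\Omega$.

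Acting on coefficients, $\tau$ preserves $Y_b^+$ for each $b\in\cF\setminus\{a\}$, and hence preserves $\mathcal N$. It maps $Y_a^+$ onto $Y_a^-$. Thus $\mathcal N=\tau(\mathcal N)\subseteq Y_a^-$.

\textbf{Step 3}: \emph{Conclusion.} Let $(v,u)\in\mathcal N$ and $a\in\cF$. Subtracting the two identities in \eqref{eq:Y} gives
\[
U_j(z+d_e)-U_j(z-d_e)=2\eta_e(v).
\]
If $U_j$ has degree $s\ge1$, the left side has degree $s-1$. So $U_j=\lambda z+\mu$ for some $\lambda,\mu$, and $\eta_e(v)=\lambda d_e$. Then \eqref{eq:Y} gives $U_i=U_j$. This proves $\mathcal N\subseteq Z'(\cF)$, and with it the rank formula.

The criterion follows from \eqref{eq:jointrank} and Lemma~\ref{lem:minmax} with $r=r_d$.
\end{proof}

For affine clocks in the plane, Theorem~\ref{thm:joint} asks for a spanning Laman graph and two spanning trees, all arc-disjoint. The directions of the arcs play no role.

This conclusion fails under a broadcast schedule. If node $i$ receives no message, then $u_i=z-S_i$, with all other entries zero, is a nontrivial solution of \eqref{eq:joint}, however many arcs leave $i$.

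For two-way links and affine clocks, Corollary~\ref{cor:affine} gives a criterion under every schedule. For broadcast schedules, \cite[Thms.~36 and~37]{wen} state this criterion for $d=2$ and its sufficiency for $d=3$. We use the same row subtraction and edge count as that work.

\begin{cor}\label{cor:joint}
Consider the affine model under Assumption~\ref{as:two}, with $d\ge2$. For every clock configuration, every schedule and almost all positions, the framework is infinitesimally joint rigid if and only if $\cG$ is generically distance rigid in $\R^d$ and $|\cE|\ge2n-2$.
\end{cor}
\begin{proof}
(Necessity) If $\eta_e(v)=0$ on all edges, then $(v,0)$ solves \eqref{eq:joint}. It must be trivial with $\lambda=0$, so $\cG$ is generically distance rigid. Moreover, $r_d(K_n)\ge r_2(K_n)=2n-3$. So \eqref{eq:jointrank} gives $2|\cE|\ge4n-5$, that is, $|\cE|\ge2n-2$.

(Sufficiency) We first check that $\cG$ is generically distance rigid in the plane. Suppose it is generically distance rigid in $\R^s$ with $s\ge3$. If $n\le s$, it is complete. Otherwise, joining a new node to all of $\cV$ keeps it rigid in $\R^s$. By the coning theorem \cite{whiteley83}, this cone is generically rigid in $\R^s$ exactly when $\cG$ is generically rigid in $\R^{s-1}$. We can therefore descend to $s=2$.

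By Laman's theorem \cite{laman}, $\cG$ has a spanning Laman subgraph. It has a further edge because $|\cE|\ge2n-2$. As noted after Corollary~\ref{cor:affine}, $(\cG,\varphi)$ is then infinitesimally clock rigid for almost all $p$.

Let $(v,u)$ solve \eqref{eq:joint}. Subtracting the two equations of each edge gives $f_e(u)=0$, so $u_i=\lambda g_i+\mu$ for all $i$. Then $\eta_e(v-\lambda p)=0$ on every edge. By distance rigidity, $v-\lambda p$ is an infinitesimal isometry, so $(v,u)$ is trivial.
\end{proof}

\section{Conclusion}

Infinitesimal clock rigidity under one two-way exchange per link requires two spanning trees and one further edge for each drift coefficient, all edge-disjoint. This packing suffices for almost all positions in dimension at least two, when the clocks have exact orders and are nonresonant under the given schedule. It also suffices for arbitrary clocks and positions under almost all per-message schedules. For affine clocks it replaces the bearing rigidity condition of \cite{wen}. For $d\ge2$ and almost all positions and per-message schedules, adding a disjoint distance rigid graph gives the exact condition for joint rigidity of a directed network.

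Joint rigidity of directed networks under a broadcast schedule remains open, and there the directions of the arcs matter. Our results also concern exact timestamps only. Example~\ref{ex:sharp} shows that broadcast estimation of drift becomes ill-conditioned as the clocks approach affine ones, so it would be useful to design schedules with guaranteed noise performance.

\begin{thebibliography}{99}

\bibitem{rajan} R.~T. Rajan and A.-J. van der Veen, ``Joint ranging and synchronization for an anchorless network of mobile nodes,'' arXiv:1406.1340, 2014.

\bibitem{laman} G.~Laman, ``On graphs and rigidity of plane skeletal structures,'' \emph{J. Eng. Math.}, vol.~4, pp. 331--340, 1970.

\bibitem{asimow} L.~Asimow and B.~Roth, ``The rigidity of graphs,'' \emph{Trans. Amer. Math. Soc.}, vol. 245, pp. 279--289, 1978.

\bibitem{aspnes} J.~Aspnes \emph{et al.}, ``A theory of network localization,'' \emph{IEEE Trans. Mobile Comput.}, vol.~5, no.~12, pp. 1663--1678, 2006.

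\bibitem{wen} R.~Wen, E.~Schoof, and A.~Chapman, ``Clock rigidity and joint position-clock estimation in ultra-wideband sensor networks,'' arXiv:2106.02199, 2021.

\bibitem{whiteley88} W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, no.~2, pp. 237--255, 1988.

\bibitem{conic} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Conic frameworks infinitesimal rigidity,'' arXiv:2207.03310, 2022.

\bibitem{pseudo} C.~Cros, C.~Prieur, P.-O. Amblard, and J.-F. Da~Rocha, ``Pseudorange rigidity and solvability of cooperative GNSS positioning,'' arXiv:2401.05025, 2024.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Berlin: Springer, 2003.

\bibitem{tutte} W.~T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol.~36, pp. 221--230, 1961.

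\bibitem{nash} C.~St.~J.~A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol.~36, pp. 445--450, 1961.

\bibitem{engstrom} H.~T. Engstrom, ``Polynomial substitutions,'' \emph{Amer. J. Math.}, vol.~63, pp. 249--255, 1941.

\bibitem{serre} J.-P. Serre, \emph{Local Fields}. New York: Springer, 1979.

\bibitem{whiteley83} W.~Whiteley, ``Cones, infinity and 1-story buildings,'' \emph{Structural Topology}, no.~8, pp. 53--70, 1983.

\end{thebibliography}
\end{document}
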